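# The optimal time and cost of weak observability for waves on compact hyperbolic surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wave equation on a compact oriented hyperbolic surface, observed on a nonempty open set $\omega$. Let $\Psi(\mu,T)$ be the best constant in the weak observability inequality of Ammari and Triki, in time $T$ and for data of mean frequency at most $\mu$. If some complete geodesic stays at positive distance from $\omega$, we prove, for all large $\mu$ and $T$, upper and lower bounds for $\Psi$ of the form $C(1+(T-\log\mu)_+)\exp(-c\mu e^{-T})$, with different constants. The lower bound needs no geodesic assumption. Under that assumption, the shortest time of observation at bounded cost is therefore $\log\mu+O(1)$, with a leading coefficient independent of $\omega$. The time that Ammari and Triki deduce from energy decay exceeds it by an arbitrarily large factor when the damping is supported in a small disc.

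**MSC 2020:** 35B35, 35L05, 58J50, 93B07.

## 1. Introduction

The rate at which a damped wave loses energy depends on how well undamped waves are seen from the damping region. Under the geometric control condition [5], all waves are seen in a fixed time at a fixed cost. When a ray stays away from the region, the time or the cost must grow with the frequency. Such weakened estimates, and their relation to decay rates, are studied in [2, 3, 8, 9].

Let $M=\Gamma\backslash\mathbb H$ be a compact connected oriented surface of curvature $-1$, and let $\omega\subset M$ be open and nonempty. Fix $m\ge0$ and set $A=-\Delta+m$ and $\Lambda=A^{1/2}$. Let $(\varphi_j)$ be an orthonormal basis of $L^2(M)$ with $\Lambda\varphi_j=\mu_j\varphi_j$. For complex data $w_0=(u_0,u_1)\in H^2\times H^1$, consider
$$u''+Au=0,\qquad u(0)=u_0,\quad u'(0)=u_1.\tag{1.1}$$
Unlabelled norms of functions are $L^2$ norms, and $\|w_0\|^2=\|\Lambda u_0\|^2+\|u_1\|^2$. With $v_\pm=\frac12(u_1\pm i\Lambda u_0)$ we have
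$$u'(t)=e^{it\Lambda}v_++e^{-it\Lambda}v_-,\qquad \|w_0\|^2=2\|v_+\|^2+2\|v_-\|^2 .$$

**Definition 1.1** ([3]). The frequency of a datum with $\|w_0\|\neq0$ is
$$\mu(w_0)=\frac{\langle\Lambda v_+,v_+\rangle+\langle\Lambda v_-,v_-\rangle}{\|v_+\|^2+\|v_-\|^2}.$$
System (1.1) is *weakly observable* if there are positive continuous functions $\psi$, non-increasing, and $\mathtt T$, non-decreasing, such that all these data satisfy
$$\psi(\mu(w_0))\|w_0\|^2\le\int_0^{\mathtt T(\mu(w_0))}\|u'(t)\|_{L^2(\omega)}^2\,dt.\tag{1.2}$$

Inequality (1.2) holds exactly when $\psi(\mu)\le\Psi(\mu,\mathtt T(\mu))$ for all $\mu$, where
$$\Psi(\mu,T)=\inf\Big\{\int_0^T\|u'(t)\|^2_{L^2(\omega)}dt:\ \|w_0\|=1,\ \mu(w_0)\le\mu\Big\}.$$

Ammari and Triki obtain (1.2) from stability. Let $0\le a\in L^\infty(M)$ vanish outside $\omega$, and suppose that the solutions $w=(z,z')$ of $z''+Az+az'=0$ satisfy
$$\|w(t)\|^2\le\mathcal K(t)\,(1+\mu(w_0))\,\|w_0\|^2,\tag{1.3}$$
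with $\mathcal K$ decreasing to zero. Then the argument of [3, Theorem 2.3] gives (1.2) with a constant $\psi$, at the first time when $\mathcal K(t)(1+\mu)\le\frac12$. (In [3], $A$ is invertible and the weight is $\mu$.)

For $m=0$ and smooth $a\not\equiv0$, Jin [17] proved (1.3) with $\mathcal K(t)=Ce^{-\gamma t}$. This yields the time $\gamma^{-1}\log\mu+O(1)$. The underlying high-frequency estimate [17, Theorem 2.2] is stated at time $2\log\mu$. A time $C_\omega\log\mu$ also follows from the resolvent estimate of Dyatlov and Jin [11], which was extended in [12, 13]. In a fixed large time, the general results of Lebeau [20] and Laurent and Léautaud [19] give a cost exponential in the typical frequency. Allibert [1] studied how the exponential rate depends on time on a flat cylinder, where it decreases like a power.

Our aim is to find how far these inequalities can be improved. Consider the assumption

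> **(H)** Some complete geodesic stays at positive distance from $\omega$.

It holds, for instance, if $\overline\omega$ misses a closed geodesic. Under (H) we show that, for large $\mu$ and $T$, the function $\Psi$ lies between two expressions of the form
$$C\,\big(1+(T-\log\mu)_+\big)\exp(-c\,\mu e^{-T}).$$
Thus the exponential rate of the cost decreases like $e^{-T}$, the cost becomes bounded in a window of bounded width around $T=\log\mu$, and $\Psi$ grows linearly afterwards. We know of no earlier determination of this rate or of this window. We do not identify the constants, and we do not treat variable curvature.

The proof lifts waves to $\Gamma\backslash PSL_2(\mathbb R)$, in the manner of Zelditch [21] and Anantharaman and Zelditch [4]. The geometric fact that the unobserved set has gaps at all scales along horocycles comes from [11]. There it is combined with the fractal uncertainty principle [6]. We combine it instead with Beurling's gap theorem and Chebyshev polynomials, in order to split one wave packet into boundedly many observed pieces. The upper bound for $\Psi$ comes from a coherent state followed up to the Ehrenfest time, an idea familiar from [10, 14].

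## 2. Main results

Put $\Theta=\Theta(\mu,T)=1+(T-\log\mu)_+$. The constants in the two theorems depend only on $M$, $m$ and $\omega$.

**Theorem 2.1.** *For every nonempty open $\omega\subset M$ there are $C,\mu_*,T_0>0$ such that*
$$\Psi(\mu,T)\ge C^{-1}\,\Theta\,\exp(-C\mu e^{-T})\qquad(\mu\ge\mu_*,\ T\ge T_0).$$

**Theorem 2.2.** *If (H) holds, there are $C,\mu_*>0$ such that*
$$\Psi(\mu,T)\le C\,\Theta\,\exp(-\mu e^{-T}/C)\qquad(\mu\ge\mu_*,\ T>0).$$

Both proofs rest on one localization lemma, for which we need some notation. The letters $C,c$ denote positive constants that may change from line to line.

**The group.** Let $G=PSL_2(\mathbb R)$ and $\mathcal X=\Gamma\backslash G$. For $g\in\mathcal X$, the map $z\mapsto gz$ is a locally isometric covering $\mathbb H\to M$. We identify $v\in L^2(M)$ with the function $g\mapsto v(gi)$, and normalize the Haar measure to make this an isometry. Let $R(g')F(g)=F(gg')$. Denote by $\mathsf n_x$, $\bar{\mathsf n}_y$, $\mathsf a_t$ the maps $z\mapsto z+x$, $z/(1+yz)$, $e^tz$. For $z=x_0+iy\in\mathbb H$, put $g_z=\mathsf n_{x_0}\mathsf a_{\log y}$, so that $g_zi=z$.

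For $r>0$ and $s=\frac12+ir$, the principal series acts unitarily on $L^2(\mathbb R)$ by
$$\pi_r(g)f(x)=|(g^{-1})'(x)|^{s}f(g^{-1}x).$$
The functions $e_n(x)=\pi^{-1/2}(1+x^2)^{-s}e^{2in\arctan x}$, $n\in\mathbb Z$, form an orthonormal basis.

Let $D_\pm$ be the left-invariant complex vector fields that act in this model as $q_\pm\partial_x+sq_\pm'$, where $q_\pm=\pm(1\pm ix)^2/(2i)$. These are the raising and lowering operators: $D_\pm e_n=(s\pm n)e_{n\pm1}$. Write $D^{(\pm n)}=D_\pm^n$ for $n\ge0$. Then
$$D^{(n)}e_0=(s)_{|n|}\,e_n,\qquad (s)_k=s(s+1)\cdots(s+k-1).\tag{2.1}$$

We use three standard facts [7, Chapter 2].

- The closed $R$-invariant subspaces generated by the $\varphi_j$ are mutually orthogonal.
- If $\mu_j^2=m+\frac14+r_j^2$ with $r_j>0$, there is an isometry $J_j$ of $L^2(\mathbb R)$ onto the $j$-th subspace with $J_je_0=\varphi_j$ and $J_j\pi_{r_j}(g)=R(g)J_j$.
- For all $j$ and $n$,
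$$\|D^{(n)}\varphi_j\|^2=\prod_{0\le k<|n|}\big(\mu_j^2-m+k(k+1)\big)\le(\mu_j+|n|)^{2|n|}.\tag{2.2}$$

**Filters and cutoffs.** Fix $0<\delta\le\frac12$. For a large integer $\lambda$, set
$$h_\lambda(\tau)=\Big(\frac{\sin(\delta(\tau-\lambda)/\lambda)}{\delta(\tau-\lambda)/\lambda}\Big)^{\lambda}=\int_{-\delta}^{\delta}\check h_\lambda(t)e^{it\tau}dt .$$
Then $|h_\lambda|\le1$ on $\mathbb R$, and $h_\lambda(\tau)\ge\frac12$ for $|\tau-\lambda|\le3\sqrt\lambda$. For each $\eta>0$ there is $c(\eta)>0$ such that
$$|h_\lambda(\tau)|\le(2+|\tau|/\lambda)^{-c(\eta)\lambda}\qquad\text{if }|\tau-\lambda|\ge\eta\lambda.\tag{2.3}$$

Given $0<\varepsilon\le\frac1{10}$, let $H_\lambda=(h_\lambda\mathbf 1_{[(1-\varepsilon)\lambda,(1+\varepsilon)\lambda]})(\Lambda)$. For $f\in L^2(\mathbb R)$, define $W(f):L^2(M)\to L^2(\mathcal X)$ by
$$W(f)v=\sum_j\langle H_\lambda v,\varphi_j\rangle J_jf .$$
This operator is linear in $f$, and by orthogonality
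$$\|W(f)v\|=\|f\|\,\|H_\lambda v\|.\tag{2.4}$$

For $\rho>0$ and an integer $\ell\ge1$, let $\varrho_{\ell,\rho}\in C_c^\infty(-\rho,\rho)$ be the $\ell$-fold convolution of a fixed smooth probability density rescaled to $(-\rho/\ell,\rho/\ell)$. For every Borel set $S\subset\mathbb R$,
$$|\partial^k(\mathbf 1_S*\varrho_{\ell,\rho})|\le(C\ell/\rho)^k,\qquad0\le k\le\ell.\tag{2.5}$$
These are the usual Ehrenpreis cutoffs [15, §1.4]. By Leibniz' rule, bounds $B_1K_1^k$ in $L^\infty$ and $B_2K_2^k$ in $L^2$ for the $k$-th derivatives of two functions give the bound $B_1B_2(K_1+K_2)^k$ in $L^2$ for their product.

**Definition 2.1.** A bounded operator $Q:L^2(M)\to L^2(\mathcal X)$ is *local* if, for some left-invariant differential operator $\mathcal D$ on $G$,
$$Q=\mathcal D\big(h_\lambda(\Lambda)+h_\lambda(-\Lambda)\big)=2\mathcal D\int_{-\delta}^\delta\check h_\lambda(t)\cos(t\Lambda)\,dt .$$
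Let $z=x_0+iy\in\mathbb H$ and $b\in\mathbb R$. A *$(z,b)$-packet of size $B$ and order $\ell$* is a function $f(x)=e^{2i\lambda x\operatorname{Re}\frac1{z-b}}f_1(x)$ with
$$f_1\in C_c^\infty(b-\varepsilon y,b+\varepsilon y),\qquad\|f_1^{(k)}\|\le B(\varepsilon\lambda/y)^k\quad(0\le k\le\ell).$$

By finite speed of propagation, a local operator satisfies
$$\mathbf 1_{\mathcal U}\,R(g_z)\,Q\,\mathbf 1_S=0\quad\text{whenever }\operatorname{dist}(gz,S)>\delta\text{ for all }g\in\mathcal U,\tag{2.6}$$
for Borel sets $\mathcal U\subset\mathcal X$ and $S\subset M$.

**Lemma 2.1.** *Given $\delta\in(0,\frac12]$ and $b_0\ge1$, there are $\varepsilon\in(0,\frac1{10}]$ and $c_0,C>0$ such that the following holds for all large integers $\lambda$. Let $f$ be a $(z,b)$-packet of size $B$ and order $1\le\ell\le c_0\lambda$, with $|b-x_0|\le b_0y$. Put $t=\log(|z-b|^2/y)$ and assume $|t|\le\lambda$. Then there is a local operator $Q$ with*
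$$\|W(f)-R(g_z)\,Q\,e^{it\Lambda}\|\le CBe^{-\ell}.$$

In other words, up to a small error, $(W(f)v)(g)$ depends only on the wave $e^{it\Lambda}v$ near the point $gz$. We prove the lemma in the Appendix.

### Proof of Theorem 2.1

Choose $p_0\in M$ and $\delta\in(0,\frac12]$ with $B(p_0,3\delta)\subset\omega$, and let $\omega_0$ be the open ball $B(p_0,\delta)$. By compactness of $\mathcal X$, there is a finite set $Z\subset\mathbb H$ such that
$$\text{every }g\in\mathcal X\text{ satisfies }g\zeta\in\omega_0\text{ for some }\zeta\in Z.\tag{2.7}$$
Take $\varepsilon$ and $c_0$ from Lemma 2.1, with $b_0=1+\max_{\zeta\in Z}|\operatorname{Re}\zeta|/\operatorname{Im}\zeta$.

We first show that Bernstein's inequality fails on the set of vertical geodesics that miss $\omega_0$. The spectrum of a function means the support of its Fourier transform.

**Lemma 2.2.** *For each $g\in\mathcal X$ and $\sigma>0$ there is a real Schwartz function $E$, with spectrum in $[-\sigma,\sigma]$, such that $E(0)=0$, $E'(0)=1$, and for real $b$,*
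$$|E(b)|\ge1\ \Longrightarrow\ g(b+iy)\in\omega_0\text{ for some }y>0 .$$

*Proof.* We use Beurling's gap theorem [18, Chapter VII.A]. Suppose that a finite complex measure on $\mathbb R$ vanishes on intervals $(\alpha_k,\beta_k)$ with $0<\alpha_1<\beta_1<\alpha_2<\cdots$ and $\sum(\beta_k-\alpha_k)^2/\alpha_k^2=\infty$. If its Fourier transform vanishes on an interval, then the measure is zero.

Let $d=\operatorname{diam}M$. For $k\ge1$, the closed hyperbolic ball of radius $d$ about $6^k(3e^d+i)$ contains a point $x_k+iy_k$ that $g$ maps to $p_0$. It satisfies
$$|6^{-k}x_k-3e^d|\le e^d,\qquad e^{-d}\le6^{-k}y_k\le e^d.$$
So the interval $I_k=(x_k-\delta y_k,x_k+\delta y_k)$ lies in $[6^ke^d,5\cdot6^ke^d]$ and has length at least $2\delta e^{-d}6^k$. Moreover $g(b+iy_k)\in\omega_0$ for all $b\in I_k$.

Let $Y=\mathbb R\setminus\bigcup_k I_k$, and let $\mathcal V$ be the space of real Schwartz functions with spectrum in $[-\sigma,\sigma]$. Suppose that $|E'(0)|\le C\sup_Y|E|$ on $\mathcal V$. The Hahn–Banach theorem then gives a finite measure $\nu$ on $Y$ with $\int E\,d\nu=E'(0)$ for all $E\in\mathcal V$. Hence the Fourier transform of $\nu+\delta_0'$ vanishes on $(-\sigma,\sigma)$, where $\delta_0$ is the Dirac mass.

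For any $\varrho\in C_c^\infty(-1,1)$, the integrable function $(\nu+\delta_0')*\varrho$ vanishes on $I_k$ shortened by $1$ at each end, for all large $k$. By Beurling's theorem it is zero. Thus $\nu=-\delta_0'$, which is impossible for a measure.

Consequently there are $E_n\in\mathcal V$ with $E_n'(0)=1$ and $\sup_Y|E_n|\to0$. Since $0\in Y$, also $E_n(0)\to0$. Fix an even $E_*\in\mathcal V$ with $E_*(0)=1$, and take $E=E_n-E_n(0)E_*$ with $n$ large. ∎

The next lemma observes one frequency band at boundedly many instants.

**Lemma 2.3.** *There are $\theta_0,N_0,L,C,c>0$ with the following property. Let $\lambda$ be an integer, let $\theta\ge\theta_0$, and assume $N:=\lambda e^{-\theta}\ge N_0$. Then there is a set $\mathcal T\subset[-L,L]\cup[\theta-L,\theta+L]$ of at most $C$ points such that*
$$\|H_\lambda v\|\le e^{CN}\sum_{t\in\mathcal T}\|e^{it\Lambda}v\|_{L^2(\omega)}+e^{-c\lambda}\|v\|\qquad(v\in L^2(M)).$$

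*Proof. Step 1: a finite covering.* For $\zeta\in Z$ put $\xi_\zeta=2\operatorname{Re}(1/\zeta)$. Fix $\sigma>0$ so small that
$$\sigma(3+|\xi_\zeta|)\le\varepsilon/(2\operatorname{Im}\zeta)\qquad(\zeta\in Z).\tag{2.8}$$
Given $g\in\mathcal X$, take $E$ from Lemma 2.2. The set $S=\{|E|\ge1\}$ is compact. It is therefore covered by finitely many intervals $|x-b_\alpha|<\varepsilon y_\alpha/2$, where $z_\alpha=b_\alpha+iy_\alpha$ satisfies $gz_\alpha\in\omega_0$. These last conditions persist on a neighbourhood $\mathcal U$ of $g$.

Cover $\mathcal X$ by finitely many such $\mathcal U$, each with its own $E$, $S$ and $(z_\alpha)$. By (2.7) applied to $g\mathsf a_\theta$, the sets
$$\mathcal U_\zeta=\{g\in\mathcal U:\ g(e^\theta\zeta)\in\omega_0\}$$
also cover $\mathcal X$. The number $I$ of pairs $(\mathcal U,\zeta)$ does not depend on $\lambda$ or $\theta$.

*Step 2: splitting a wave packet.* Fix a Schwartz function $\phi$ with $\|\phi\|=1$ and spectrum in $[-\sigma,\sigma]$, and let $f_0(x)=\sqrt N\phi(Nx)$. Consider one pair $(\mathcal U,\zeta)$, and write $\xi=\xi_\zeta$ and $y=e^\theta\operatorname{Im}\zeta$. Choose an even integer $n$ with $|n-N\xi|\le1$, and set
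$$P(w)=\cos(n\arcsin w)-i\sin((n+1)\arcsin w),\qquad F(x)=e^{iN\xi x}P(E(x))f_0(x).$$
The cosine and the sine are Chebyshev polynomials up to sign. So $\deg P\le N|\xi|+2$, $|P|\le2$ on $[-1,1]$, and $\|P(E)\|_\infty\le e^{CN}$. By (2.8), the spectrum of $P(E)f_0$ lies in $[-\varepsilon\lambda/(2y),\varepsilon\lambda/(2y)]$.

For each fixed $x$, we have $P(E(x/N))\to e^{-i\xi x}$ as $N\to\infty$, because $E(0)=0$ and $E'(0)=1$. Dominated convergence gives
$$\|f_0-F\|^2_{L^2(\mathbb R\setminus S)}=\int_{|E(x/N)|<1}\big|1-e^{i\xi x}P(E(x/N))\big|^2|\phi(x)|^2dx\longrightarrow0.\tag{2.9}$$

Let $\ell=\lfloor c_1\lambda\rfloor$ with $c_1\le c_0$. We shall take first $c_1$ small, then $\theta_0$ large, and finally $N_0$ large.

Fix $0<\rho<\min_\alpha\varepsilon y_\alpha/4$. Partition the $\rho$-neighbourhood of $S$ into Borel sets $S_\alpha\subset\{|x-b_\alpha|<3\varepsilon y_\alpha/4\}$, and put
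$$\chi_\alpha=\mathbf 1_{S_\alpha}*\varrho_{\ell,\rho},\qquad\chi_*=\mathbf 1_{[-\varepsilon y/2,\varepsilon y/2]}*\varrho_{\ell,\varepsilon y/4}.$$
Then $0\le\sum\chi_\alpha\le1$, and $\sum\chi_\alpha=1$ on $S$. If $\theta_0$ is large, $\chi_*=1$ on $S\cup[-1,1]$. Decompose
$$f_0=\sum_\alpha\chi_\alpha(f_0-F)+\chi_*F+f_{\rm rem},\qquad f_{\rm rem}=\Big(1-\sum_\alpha\chi_\alpha\Big)(f_0-F)+(1-\chi_*)F .$$
Since $|F|\le2|f_0|$ outside $S$,
$$\|f_{\rm rem}\|\le\|f_0-F\|_{L^2(\mathbb R\setminus S)}+2\|f_0\|_{L^2(|x|>1)}.$$
By (2.9), this is at most $1/(2I)$ if $N_0$ is large.

*Step 3: observing the pieces.* The spectrum of $f_0-F$ lies in $[-CN,CN]$. So (2.5) gives, for $k\le\ell$,
$$\|\partial^k(\chi_\alpha(f_0-F))\|\le e^{CN}(C\ell+CN)^k,\qquad\|\partial^k(\chi_*P(E)f_0)\|\le e^{CN}\Big(\frac{C\ell}{y}+\frac{\varepsilon\lambda}{2y}\Big)^k .$$
Here $C$ does not depend on $c_1$ or $\theta_0$, and $N\le e^{-\theta_0}\lambda$. Hence, for $c_1$ small and $\theta_0$ large, $\chi_\alpha(f_0-F)$ is a $(z_\alpha,b_\alpha)$-packet and $\chi_*F$ is an $(e^\theta\zeta,0)$-packet. All have size $e^{CN}$ and order $\ell$.

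The times attached to them by Lemma 2.1 are $\log y_\alpha$ and $\theta+\log(|\zeta|^2/\operatorname{Im}\zeta)$, which are $O(\log\lambda)$. Let $\mathcal T$ consist of these times, for all pairs $(\mathcal U,\zeta)$.

Let $f$ be one of these packets, with point $z$ and time $t$. Then $gz\in\omega_0$ for all $g\in\mathcal U_\zeta$. Write
$$v=e^{-it\Lambda}\mathbf 1_\omega e^{it\Lambda}v+e^{-it\Lambda}\mathbf 1_{M\setminus\omega}e^{it\Lambda}v.$$
We use (2.4) for the first term, and Lemma 2.1 with (2.6) for the second:
$$\|W(f)v\|_{L^2(\mathcal U_\zeta)}\le e^{CN}\|e^{it\Lambda}v\|_{L^2(\omega)}+Ce^{CN-\ell}\|v\| .$$
Now sum over the packets and the $I$ sets $\mathcal U_\zeta$, and bound the remainders by (2.4). This gives
$$\|H_\lambda v\|=\|W(f_0)v\|\le Ce^{CN}\sum_{t\in\mathcal T}\|e^{it\Lambda}v\|_{L^2(\omega)}+Ce^{CN-\ell}\|v\|+\tfrac12\|H_\lambda v\| .$$
For $\theta_0$ large we have $CN\le\ell/2$, and the lemma follows. ∎

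We can now finish the proof of Theorem 2.1. Let $\|w_0\|=1$ and $\mu(w_0)\le\mu$, and put $\mathcal O=\int_0^T\|u'\|_{L^2(\omega)}^2dt$. We split the mass $\|v_+\|^2+\|v_-\|^2=\frac12$ into three frequency ranges.

*Middle frequencies.* Let $\lambda_0$ be a large perfect square, and let $\lambda$ run over the perfect squares in $[\lambda_0,4\mu]$. By (2.3),
$$V_\lambda(t):=\int\check h_\lambda(t')\,u'(t+t')\,dt'=e^{it\Lambda}H_\lambda v_++O_{L^2}(e^{-c\lambda}).\tag{2.10}$$
For $|\tau-k^2|\le k^2/2$ we have $|h_{k^2}(\tau)|\le\exp(-\delta^2(\sqrt\tau-k)^2/6)$. Together with (2.3), this gives $\sum_\lambda h_\lambda^2\le C$ on $\mathbb R$. For $1\le t\le T-1$, the value $V_\lambda(t)$ involves only the restriction of $u'$ to $[0,T]$. Plancherel's theorem in time therefore yields
$$\sum_\lambda\int_1^{T-1}\|V_\lambda(t)\|_{L^2(\omega)}^2dt\le C\mathcal O.\tag{2.11}$$

Take $\theta=\min\{T-2L-3,\ \log(\lambda/N_0)\}$, so that $N_0\le N\le C(1+\mu e^{-T})$. If $T_0$ and $\lambda_0$ are large, then $\theta\ge\theta_0$. They also make $N/\lambda=e^{-\theta}$ so small that the error in (2.10) remains exponentially small after multiplication by $e^{CN}$. Lemma 2.3, applied to $e^{it_0\Lambda}H_\lambda v_+$, gives for every real $t_0$
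$$\|H_\lambda^2v_+\|^2\le Ce^{C\mu e^{-T}}\sum_{t\in\mathcal T}\|V_\lambda(t_0+t)\|^2_{L^2(\omega)}+Ce^{-c\lambda}.$$

Average over $t_0\in[L+1,T-L-1-\theta]$. Then $t_0+t\in[1,T-1]$, and the averaging interval has length at least $\max\{1,T-\log\mu-C\}\ge c\Theta$. Each point of $[\lambda_0,4\mu]$ is within $3\sqrt\lambda$ of one of our squares $\lambda$, and there $h_\lambda\ge\frac12$. Summing over $\lambda$ with (2.11), and fixing $\lambda_0$ large, we obtain
$$\|\mathbf 1_{[\lambda_0,4\mu]}(\Lambda)v_+\|^2\le C\Theta^{-1}e^{C\mu e^{-T}}\mathcal O+\tfrac1{16}.\tag{2.12}$$
Replacing $u$ by $\bar u$ gives the same bound for $v_-$.

*Low frequencies.* Fix $T_1>2\operatorname{diam}M$. By the Holmgren–John theorem (see [19]), a solution of $V''+AV=0$ that vanishes on $(0,T_1)\times\omega$ is zero. We claim that
$$\sum_\pm\|\mathbf 1_{[0,\lambda_0]}(\Lambda)v_\pm\|^2\le C\int_0^{T_1}\|u'\|^2_{L^2(\omega)}dt+\tfrac18\qquad\text{whenever }\|w_0\|=1.$$
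Otherwise, since the projection has finite rank, a sequence of counterexamples has a nonzero weak limit $(v_+,v_-)$. For this limit, $e^{it\Lambda}v_++e^{-it\Lambda}v_-$ vanishes on $(0,T_1)\times\omega$, hence everywhere. So $v_++v_-=0$ and $\Lambda(v_+-v_-)=0$. But $v_+-v_-$ is orthogonal to $\ker\Lambda$, so $v_\pm=0$, a contradiction.

The left side of the claim is conserved by the flow. Averaging over $\lfloor T/T_1\rfloor$ consecutive intervals gives
$$\sum_\pm\|\mathbf 1_{[0,\lambda_0]}(\Lambda)v_\pm\|^2\le C\Theta^{-1}\mathcal O+\tfrac18.\tag{2.13}$$

*High frequencies.* Since $\mu(w_0)\le\mu$, Markov's inequality bounds the mass above $4\mu$ by $\frac18$.

Adding the three ranges, we get $\frac12\le C\Theta^{-1}e^{C\mu e^{-T}}\mathcal O+\frac38$. This proves Theorem 2.1. ∎

**Remark 2.1.** Applying Theorem 2.1 to a single mode and letting $T\to\infty$ recovers the bound $\|\varphi_j\|_{L^2(\omega)}\ge c$ of Dyatlov and Jin [11].

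### Proof of Theorem 2.2

By (H), there are $g_0\in\mathcal X$ and $\delta\in(0,\frac12]$ with $\operatorname{dist}(g_0(ie^t),\omega)\ge3\delta$ for all real $t$. We may assume that $3\delta$ is less than the injectivity radius of $M$. Take $\varepsilon$ and $c_0$ from Lemma 2.1 with $b_0=1$, and set
$$\lambda=\lfloor\mu/2\rfloor,\qquad f(x)=(\lambda/\pi)^{1/4}e^{-\lambda x^2/2}.$$
Then $\|f\|=1$ and $\|f^{(k)}\|\le(\lambda k)^{k/2}$.

*Step 1: the Gaussian is close to a packet.* For real $t$, let $\ell=\lfloor c_2\lambda e^{-2|t|}\rfloor$, with $c_2\le\min\{c_0,1\}$ small. Suppose $\ell\ge1$, which forces $|t|\le\frac12\log\lambda$. Put $\rho=\varepsilon e^t/4$ and $\chi=\mathbf 1_{[-2\rho,2\rho]}*\varrho_{\ell,\rho}$. For $k\le\ell$,
$$\|(\chi f)^{(k)}\|\le\big(C\ell/\rho+\sqrt{\lambda\ell}\big)^k\le(\varepsilon\lambda e^{-t})^k,\qquad\|(1-\chi)f\|\le e^{-\lambda\rho^2/2}.$$
So $\chi f$ is an $(ie^t,0)$-packet of size $1$ and order $\ell$. Lemma 2.1 and (2.4) give a local operator $Q_t$ with
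$$\|W(f)-R(\mathsf a_t)Q_te^{it\Lambda}\|\le C\exp(-c\lambda e^{-2|t|}).\tag{2.14}$$
If $\ell=0$, then (2.14) holds with $Q_t=0$.

*Step 2: a coherent state.* For a small fixed $\eta>0$, let
$$\mathcal B=\{\mathsf n_x\bar{\mathsf n}_y\mathsf a_\tau:\ |x|,|y|,|\tau|\le\eta\lambda^{-1/2}\}.$$
Choose a smooth function $\Xi^0\ge0$ on $G$, supported in $\mathcal B$, with integral $1$ and $\|\Xi^0\|^2\le C\lambda^{3/2}$. Put $\Xi=e^{-i\lambda\tau}\Xi^0$. For $g\in\mathcal X$, define $\Xi_g$ on $\mathcal X$ by $\Xi_g(gg')=\Xi(g')$ for $g'\in\mathcal B$, and by zero elsewhere. Let $v_g=W(f)^*\Xi_g$. We claim that
$$\|v_{g_0}\|\ge c\|\Xi_{g_0}\|.\tag{2.15}$$

For $|\mu_j-\lambda|\le\sqrt\lambda$, the intertwining property gives
$$\langle\varphi_j,v_g\rangle=h_\lambda(\mu_j)(J_jf_j)(g),\qquad f_j=\int_G\overline{\Xi(g')}\,\pi_{r_j}(g')f\,dg'.$$
The unitary groups $\pi_r(\mathsf n_x)$, $\pi_r(\bar{\mathsf n}_y)$ and $e^{i\lambda\tau}\pi_r(\mathsf a_\tau)$ have generators
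$$-\partial_x,\qquad x^2\partial_x+2sx,\qquad i(\lambda-r)-\tfrac12-x\partial_x .$$
For $r=r_j$, each maps $f$ to a function of norm $O(\sqrt\lambda)$. Hence $\|f_j-f\|\le\frac12$ if $\eta$ is small.

Weyl's law [16] states that $\#\{j:\mu_j\le\tau\}=\frac{|M|}{4\pi}\tau^2+O(\tau)$. So there are at least $c\lambda^{3/2}$ such indices $j$, and
$$\int_{\mathcal X}\|v_g\|^2dg\ge c\lambda^{3/2}.\tag{2.16}$$

By (2.14), $\|v_g-Q_0^*\Xi_g\|\le1$ for large $\lambda$. To compute $Q_0^*\Xi_g$, one applies a left-invariant differential operator, averages over the fibres of $\mathcal X\to M$, and solves the wave equation for times at most $\delta$. All this takes place over $B(gi,2\delta)$. The map $z\mapsto gz$ identifies that ball with $B(i,2\delta)\subset\mathbb H$, and in this chart the result does not depend on $g$. Thus $\|Q_0^*\Xi_g\|$ is constant in $g$. Now (2.16) gives $\|v_{g_0}\|\ge c\lambda^{3/4}$, which proves (2.15).

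*Step 3: propagation.* Write $v=v_{g_0}$. We have
$$\mathsf a_{-t}\,\mathsf n_x\bar{\mathsf n}_y\mathsf a_\tau\,\mathsf a_t=\mathsf n_{e^{-t}x}\bar{\mathsf n}_{e^ty}\mathsf a_\tau .$$
So for $|t|\le\frac12\log\lambda$, the elements of $\mathcal B$ move $ie^t$ by a distance $O(\eta)$, which is less than $\delta$ for small $\eta$. By (2.6), $\mathbf 1_{g_0\mathcal B}R(\mathsf a_t)Q_t\mathbf 1_\omega=0$ for these $t$. For all other $t$ we have $Q_t=0$. Taking adjoints in (2.14) and using (2.15), we find
$$\|e^{it\Lambda}v\|_{L^2(\omega)}\le C\exp(-c\lambda e^{-2|t|})\|v\|\qquad(t\in\mathbb R).$$

The vector $v$ involves only frequencies in $[(1-\varepsilon)\lambda,(1+\varepsilon)\lambda]$. Hence $u(t)=(i\Lambda)^{-1}e^{i(t-T/2)\Lambda}v$ solves (1.1), with $\mu(w_0)\le\mu$ and $\|w_0\|^2=2\|v\|^2$. Therefore
$$\Psi(\mu,T)\le C\int_{-T/2}^{T/2}\exp(-c\lambda e^{-2|t|})\,dt\le C\int_{c\lambda e^{-T}}^\infty e^{-\tau}\frac{d\tau}\tau .$$
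Since $\int_x^\infty e^{-\tau}d\tau/\tau\le C(1+\log_+(1/x))e^{-x}$ for $x>0$, the theorem follows. ∎

## 3. Application to the optimal observation time

For $0<\psi\le1$, let $T_{\min}(\mu,\psi)=\inf\{T>0:\Psi(\mu,T)\ge\psi\}$.

**Theorem 3.1.**

*(i) For every nonempty open $\omega$, inequality (1.2) holds with $\psi\equiv1$ and $\mathtt T(\mu)=\log(1+\mu)+C$, for some $C>0$.*

*(ii) If (H) holds, then uniformly for large $\mu$ and $0<\psi\le1$,*
$$T_{\min}(\mu,\psi)=\log_+\frac{\mu}{1+\log(1/\psi)}+O(1).$$

*Proof.* Put $q=1+\log(1/\psi)\ge1$, and let $K$ be a large constant. For $T=\log_+(\mu/q)+K$, Theorem 2.1 gives
$$\Psi(\mu,T)\ge C^{-1}\big(1+(K-\log q)_+\big)e^{-q/2}\ge e^{1-q}=\psi .$$
For the second inequality, treat the cases $q\le e^{K/2}$ and $q>e^{K/2}$ separately. This proves the upper bound in (ii), without using (H). Taking $q=1$ and $\mu=\max\{\mu(w_0),\mu_*\}$ proves (i).

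If $0<T\le\log(\mu/q)-K$, Theorem 2.2 gives $\Psi(\mu,T)\le C\exp(-qe^K/C)<\psi$. This proves the lower bound. ∎

For example, under (H), accepting a cost $\mu^k$ with fixed $k>0$ instead of a bounded cost saves only $\log\log\mu+O(1)$ units of time.

We finally compare Theorem 3.1 with the time obtained from (1.3).

**Proposition 3.1.** *For every $p_0\in M$ and $\gamma>0$ there is $\rho>0$ with the following property. If $0\le a\in L^\infty(M)$ is supported in $B(p_0,\rho)$ and (1.3) holds, then $\mathcal K(t)\ge ce^{-\gamma t}$ for all $t>0$, with some $c=c(a)>0$.*

The proof, given in the Appendix, exhibits a slowly damped low-frequency mode. For observation on such a disc, the time supplied by [3, Theorem 2.3] is thus at least $\gamma^{-1}\log\mu-O(1)$, however strong the damping is. The time $\log\mu+O(1)$ nevertheless suffices, by Theorem 3.1.

## 4. Appendix

### Proof of Lemma 2.1

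Until $\varepsilon$ is chosen, the constants $C,C_1$ depend only on $b_0$ and $m$, and $\lambda$ is large in terms of $\varepsilon$. We require $c_0\le\varepsilon^2$.

*Step 1: rescaling.* Put $x_1=(b-x_0)/y$, so that $|x_1|\le b_0$ and $e^t=y(1+x_1^2)$. We have $\pi_r(g_z^{-1})f=y^{ir}\tilde f$, where
$$\tilde f(x)=y^{1/2}f(x_0+yx)=e^{-2i\lambda x_1x/(1+x_1^2)}\tilde f_1(x).$$
Here $\tilde f_1$ is supported in $|x-x_1|<\varepsilon$, and $\|\tilde f_1^{(k)}\|\le B(\varepsilon\lambda)^k$ for $k\le\ell$.

We must approximate $\widetilde W=R(g_z)^{-1}W(f)e^{-it\Lambda}$ by a local operator. If $|\mu_j-\lambda|>\varepsilon\lambda$, then $\widetilde W\varphi_j=0$. Otherwise
$$\widetilde W\varphi_j=h_\lambda(\mu_j)\sum_{n\in\mathbb Z}\beta_n(\mu_j)J_je_n,$$
where, with $r=(\tau^2-m-\frac14)^{1/2}$,
$$\beta_n(\tau)=\frac{e^{it(r-\tau)}}{\sqrt\pi}\int\tilde f(x)\Big(\frac{1+x^2}{1+x_1^2}\Big)^{ir}e^{-2in\arctan x}\frac{dx}{\sqrt{1+x^2}} .$$
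When $\tau$ and $r$ are real, Parseval's identity gives $\sum_n|\beta_n(\tau)|^2\le B^2$.

*Step 2: large $n$.* Let $\tau$ be real with $|\tau-\lambda|\le\varepsilon\lambda$. Up to a unimodular factor, the $\beta_n(\tau)$ are the Fourier coefficients of $\vartheta\mapsto F(\tan\vartheta)$ on $(-\frac\pi2,\frac\pi2)$, where
$$F=\tilde f_1\sqrt{1+x^2}\,e^{i\Phi},\qquad\Phi(x)=r\log(1+x^2)-\frac{2\lambda x_1x}{1+x_1^2}.$$
The phase is real on the real axis, and $|\Phi'|\le C\varepsilon\lambda$ on the complex disc $|x-x_1|\le2\varepsilon$. For $1\le k\le\ell$, apply Cauchy's estimate on discs of radius $k/(\varepsilon\lambda)\le\varepsilon$. On the support of $\tilde f_1$ it gives
$$\big|\partial^k\big(\sqrt{1+x^2}\,e^{i\Phi}\big)\big|\le Ck!\,(\varepsilon\lambda/k)^ke^{Ck}\le C(C\varepsilon\lambda)^k.$$
Hence $\|F^{(k)}\|\le CBK^k$ for $k\le\ell$, with $K=C\varepsilon\lambda\ge\ell$.

By Leibniz' rule, applying $\partial_\vartheta=(1+x^2)\partial_x$ multiplies such a family of bounds by at most $CK$ and shortens the range of $k$ by one. After $\ell$ applications we get
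$$\sum_n(2n)^{2\ell}|\beta_n(\tau)|^2\le CB^2(C_1\varepsilon\lambda)^{2\ell}.$$
Set $n_0=2C_1\varepsilon\lambda$, and take $\varepsilon$ small enough that $n_0\le\lambda$. Then
$$\Big(\sum_{|n|>n_0}|\beta_n(\tau)|^2\Big)^{1/2}\le CB4^{-\ell}.\tag{4.1}$$

*Step 3: polynomial approximation.* Use the variable $w=\tau^2/\lambda^2-1$. On the complex disc $|w|\le\frac12$, both $\tau$ and $r$ are holomorphic, with $|r-\tau|\le C/\lambda$ and $|r-\lambda|\le\lambda/3$. In particular $|e^{it(r-\tau)}|\le C$, and $|s+k|\ge\operatorname{Re}r\ge2\lambda/3$ for real $k$. On the support of $\tilde f$ we have $|\log(1+x^2)-\log(1+x_1^2)|\le\varepsilon$. So for $|n|\le n_0$, the functions
$$\gamma_n(w)=\lambda^{|n|}\beta_n(\tau)/(s)_{|n|}$$
are holomorphic on this disc and bounded by $Be^{C\varepsilon\lambda}$.

Let $\kappa=\frac14c(\frac1{10})$, with $c(\cdot)$ as in (2.3). This number does not depend on $\varepsilon$. Let $p_n$ be the Taylor polynomial of $\gamma_n$ at $0$, of degree $\lfloor\kappa\lambda\rfloor$. Cauchy's estimates give
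$$|p_n(w)|\le Be^{C\varepsilon\lambda}(1+2|w|)^{\kappa\lambda}\quad(w\in\mathbb C),\qquad|\gamma_n(w)-p_n(w)|\le Be^{C\varepsilon\lambda}2^{-\kappa\lambda}\quad(|w|\le\tfrac14).$$
Define
$$Q=\sum_{|n|\le n_0}\lambda^{-|n|}D^{(n)}\,p_n(\lambda^{-2}A-1)\,\big(h_\lambda(\Lambda)+h_\lambda(-\Lambda)\big).$$
On functions lifted from $M$, the Laplacian is the Casimir operator. So $Q$ has the form required in Definition 2.1.

Write $Q\varphi_j=(h_\lambda(\mu_j)+h_\lambda(-\mu_j))q_j$ and $w_j=\mu_j^2/\lambda^2-1$. Note that $1+2|w_j|\le(2+\mu_j/\lambda)^3$. From (2.1) and (2.2) we get
$$\|q_j\|\le B(2+\mu_j/\lambda)^{(3\kappa+C\varepsilon)\lambda}\qquad\text{for all }j,\tag{4.2}$$
$$\Big\|q_j-\sum_{|n|\le n_0}\beta_n(\mu_j)J_je_n\Big\|\le Be^{C\varepsilon\lambda}2^{-\kappa\lambda}\qquad\text{if }|w_j|\le\tfrac14.\tag{4.3}$$

*Step 4: conclusion.* Fix $\varepsilon\le\frac1{10}$ so small that $C\varepsilon\le\kappa/2$ in (4.2) and (4.3). By (2.3) and (4.2), $\|h_\lambda(-\mu_j)q_j\|\le Be^{-c\lambda}$ for every $j$. For the term $h_\lambda(\mu_j)q_j$ there are three cases.

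- If $|w_j|>\frac14$, then $|\mu_j-\lambda|\ge\lambda/10$. The term has norm at most $Be^{-c\lambda}$, again by (2.3) and (4.2).
- If $|w_j|\le\frac14$ and $|\mu_j-\lambda|>\varepsilon\lambda$, then $\|q_j\|\le2B$ by (4.3), while $|h_\lambda(\mu_j)|\le2^{-c(\varepsilon)\lambda}$.
- If $|\mu_j-\lambda|\le\varepsilon\lambda$, then $|w_j|\le\frac14$. By (4.1) and (4.3), the term differs from $\widetilde W\varphi_j$ by at most $CB(4^{-\ell}+e^{-c\lambda})$.

If $c_0$ is small, it follows that $\|(Q-\widetilde W)\varphi_j\|\le CBe^{-\ell}$ for all $j$. These vectors are mutually orthogonal. Hence $Q$ is bounded and $\|Q-\widetilde W\|\le CBe^{-\ell}$. ∎

### Proof of Proposition 3.1

Fix $j$ with $\mu_j>0$. Let $\mathbb D$ be a closed disc about $i\mu_j$, of radius at most $\frac12\min\{\gamma,\mu_j\}$, that contains no other point $i\mu_k$. It suffices to show that, for small $\rho$, the equation $(A+za+z^2)v=0$ has a solution $v\ne0$ with $z\in\mathbb D$. Indeed, the damped wave $e^{zt}v$ then satisfies $\|w(t)\|^2\ge e^{-\gamma t}\|w_0\|^2>0$.

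Suppose that this fails for dampings $a_n\ge0$ supported in $B(p_0,1/n)$. On $\mathbb D$ we have $\arg z\in[\frac\pi3,\frac{2\pi}3]$, so
$$\Big|\langle(1+A)v,v\rangle+z\int_Ma_n|v|^2\Big|\ge c\|v\|_{H^1}^2 .$$
Thus $K_n(z)=(1+A+za_n)^{-1}$ is holomorphic in $z$ and uniformly bounded from $L^2$ to $H^1$. By our supposition and the Fredholm alternative, $1+(z^2-1)K_n(z)$ is invertible on $L^2$ for all $z\in\mathbb D$.

Let $z_n\in\mathbb D$ and $f_n\rightharpoonup f$ in $L^2$. Any weak $H^1$ limit $v$ of $K_n(z_n)f_n$ solves $(1+A)v=f$ away from $p_0$. It solves this equation on all of $M$, because functions vanishing near a point are dense in $H^1(M)$. By Rellich's theorem, $K_n(z)\to(1+A)^{-1}$ in the operator norm of $L^2$, uniformly on $\mathbb D$.

Hence $1+(z^2-1)K_n(z)$ converges uniformly to $(A+z^2)(1+A)^{-1}$, which is invertible on $\partial\mathbb D$. The inverses are therefore bounded on $\partial\mathbb D$, uniformly for large $n$. By the maximum principle they are also bounded at the centre. So the limit is invertible at $z=i\mu_j$, which is false. ∎
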